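\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[numbers,sort]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sym}{Sym}

\title{Principal slice relaxations of completely positive semidefinite tensors and the number of directions they need}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuang and Zuluaga observed that the principal matrix slices of a completely positive semidefinite (CPSD) tensor are positive semidefinite. Raising the order of the tensor turns this condition into a hierarchy of lower bounds for the minimum of an $n$-variate form on the sphere, in which every semidefinite block has size $n\times n$. In this paper, we compute the limit of the hierarchy and show that it can differ from the minimum as soon as $n\geq3$. Principal slices are taken along the coordinate axes, so we ask how many slicing directions are needed to obtain convergence for every form. We characterize the sets of directions that work, and prove that their least size is
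\[
2n-1-\min\left\{\left\lfloor \frac n2\right\rfloor,\ \left\lfloor\frac{\sqrt{24n-23}-3}{2}\right\rfloor\right\}.
\]
This equals $\lceil 3n/2\rceil-1$ for $n\leq17$, but grows as $2n-\sqrt{6n}+O(1)$. Also, we show that the corresponding linear programming hierarchy converges exactly when the directions allow real phase retrieval, which takes $2n-1$ directions, and that its error at level $N$ is then $O(1/N)$.
\end{abstract}

\section{Introduction}\label{sec.intro}
Minimizing a form over the unit sphere is a basic polynomial optimization problem (POP). It amounts to linear optimization over the cone of completely positive semidefinite (CPSD) tensors. The sum of squares (SOS) approach \cite{reznick,parrilo,lasserre} approximates this cone by semidefinite programming (SDP), and its speed of convergence is now well understood \cite{fangfawzi,bgh}. However, the semidefinite blocks grow with the level of the relaxation.

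For nonnegative variables, this growth can be avoided. P\'olya's theorem gives a convergent linear programming (LP) hierarchy \cite{powersreznick}, and there are convergent SDP hierarchies with blocks of fixed size \cite{pvz,mai}. In \cite{dong}, Dong describes the dual of one of them in terms of matrix slices of symmetric tensors. Free variables are harder. Ahmadi and Majumdar \cite{am} show that their LP and second order cone hierarchies, which use the multiplier $(\sum_ix_i^2)^r$, converge for even forms but can fail for a ternary quadratic form. Related negative results for squares with few terms appear in \cite{gks}. Ahmadi and Hall \cite{ah} recover convergence by replacing each variable with a difference of two squares.

In \cite[Section~5.1]{kz}, Kuang and Zuluaga introduce a slice condition for free variables. They fix all but two indices of a tensor, with each value used an even number of times, and call the result a \emph{principal matrix}. The principal matrices of a CPSD tensor are positive semidefinite (PSD). This condition has a feature that its counterpart for nonnegative variables lacks. The orthant has distinguished axes, whereas the CPSD cone has none, so the slices may be taken along any vectors $v_1,\ldots,v_m$. For fixed $n$, the relaxation of order $2N$ then has about $N^{m-1}$ blocks of size $n\times n$. One is thus led to ask what the coordinate axes achieve as $N\to\infty$, and how small $m$ can be if the bounds are to converge for every form. To our knowledge, neither question has been considered.

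This paper answers both. Its contributions are: 1. We compute the limit of the hierarchy for any set of directions (Theorem~\ref{thm.limit}). For the coordinate axes, the bounds converge when $n=2$, have a worst-case limiting error of exactly $1/8$ of the range of the form when $n=3$, and can be $-\infty$ at every level when $n\geq4$. 2. We characterize the sets of directions that give convergence for all forms (Theorem~\ref{thm.criterion}). 3. We show that the LP version converges exactly for the sets that allow phase retrieval, with error $O(1/N)$, and that this rate is sharp (Theorem~\ref{thm.lp}). 4. We determine the least number of directions for every $n$, and show that generic directions attain it (Theorem~\ref{thm.count}). Larger blocks of any fixed degree still need $2n-O(\sqrt n)$ directions (Proposition~\ref{pro.blocks}).

The article proceeds as follows. Section~\ref{sec.prelim} defines the relaxations and recalls two known theorems. Section~\ref{sec.limit} computes the limits, and Section~\ref{sec.complete} decides when they equal the minimum. In Section~\ref{sec.count}, we count directions and compare the LP and SDP relaxations. Section~\ref{sec.conclusion} lists some problems that remain open.

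\section{Preliminaries}\label{sec.prelim}
\subsection{Basic Concepts and Notations}
Throughout, $n\geq2$. As in \cite{kz}, $\mathcal S_{n,2N}$ denotes the symmetric tensors of dimension $n$ and order $2N$, and $M_{2N}(x)=x\otimes\cdots\otimes x$. The CPSD cone $\mathcal C^*_{n,2N}(\R^n)$ is generated by the tensors $M_{2N}(x)$, $x\in\R^n$. A tensor $T$ acts linearly on forms $f$ of degree $2N$, through the pairing determined by $\langle M_{2N}(x),f\rangle=f(x)$.

\begin{definition}
A \emph{direction set} is a list $V=(v_1,\ldots,v_m)$ of nonzero vectors spanning $\R^n$. Put
\[
\ell_i(x)=v_i^Tx,\qquad s(x)=\sum_{i=1}^m\ell_i(x)^2,\qquad \ell^{2\alpha}=\prod_{i=1}^m\ell_i^{2\alpha_i}\quad(\alpha\in\mathbb Z_+^m).
\]
For $T\in\mathcal S_{n,2N}$ and $|\alpha|=N-1$, the \emph{principal matrix} $T_\alpha$ along $V$ has entries $(T_\alpha)_{jk}=\langle T,\ell^{2\alpha}x_jx_k\rangle$.
\end{definition}

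Thus $T_\alpha$ is obtained by contracting $T$ with $2\alpha_i$ copies of each $v_i$. For $V=(e_1,\ldots,e_n)$, these are the principal matrices of \cite{kz}. Define
\begin{align*}
\K^{SDP}_{2N}(V)&=\{T\in\mathcal S_{n,2N}:T_\alpha\succeq0\text{ for all }|\alpha|=N-1\},\\
\K^{L}_{2N}(V)&=\{T\in\mathcal S_{n,2N}:\langle T,\ell^{2\alpha}\rangle\geq0\text{ for all }|\alpha|=N\}.
\end{align*}
Since $M_{2N}(x)_\alpha=\ell(x)^{2\alpha}xx^T$ and $v_i^TT_\alpha v_i=\langle T,\ell^{2\alpha}\ell_i^2\rangle$, we have
\[
\mathcal C^*_{n,2N}(\R^n)\subseteq\K^{SDP}_{2N}(V)\subseteq\K^L_{2N}(V).
\]
The displayed definition of $\K^{SDP}$ in \cite{kz} lists all matrix slices. We keep only the principal ones, for which \cite{kz} proves positive semidefiniteness. The others need not be PSD, as the $(1,2,\cdot,\cdot)$ slice of $M_4((1,-1))$ shows.

Let $\Delta=\{y\in\R^m_+:\sum_iy_i=1\}$. We use the following two results.

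\begin{theorem}[P\'olya's theorem]\label{thm.polya}\leavevmode
\begin{enumerate}[(a)]
\item \emph{(Powers and Reznick \cite{powersreznick})} Let $F=\sum F_\alpha y^\alpha$ be a form of degree $e$ with $F\geq\varepsilon>0$ on $\Delta$. If $N\geq e$ and $N>\binom e2\varepsilon^{-1}\max_\alpha\frac{\alpha!}{e!}|F_\alpha|$, then $(\sum_iy_i)^{N-e}F$ has positive coefficients.
\item \emph{(Scherer and Hol \cite{schererhol})} Let $Q(y)$ be a symmetric matrix of forms of equal degree that is positive definite on $\Delta$. For all large $r$, every coefficient of $(\sum_iy_i)^rQ(y)$ is positive definite.
\end{enumerate}
\end{theorem}

\begin{theorem}[Alexander and Hirschowitz \cite{alexhirsch}, cubic case; see also \cite{bo}]\label{thm.ah}
Let $\lambda_1,\ldots,\lambda_h$ be generic linear forms in $u$ variables. The cubic forms in the ideal $(\lambda_1^2,\ldots,\lambda_h^2)$ make up a space of dimension $\min\{hu,\binom{u+2}{3}\}$, unless $(u,h)=(5,7)$.
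\end{theorem}

Here and below, \emph{generic} means outside a proper algebraic subset.

\subsection{Principal Slice Relaxations of POPs}
Let $p$ be a form of degree $2d\geq2$, and let $p_{\min}$ and $p_{\max}$ be its extreme values on $\{s=1\}$. Replacing $v_i$ by $(\sum_jv_jv_j^T)^{-1/2}v_i$ is a linear change of variables that makes $s(x)=\|x\|^2$. We assume this normalization in Sections~\ref{sec.limit} and~\ref{sec.complete}. For $N\geq d$, consider the conic program
\begin{equation}\label{opt.primal}
\begin{aligned}
z_N(p)=\ &\inf&&\langle T,s^{N-d}p\rangle\\
&\text{s.t.}&&\langle T,s^N\rangle=1,\\
&&&T\in\K^{SDP}_{2N}(V),
\end{aligned}
\end{equation}
and its conic dual
\begin{equation}\label{opt.dual}
\sup\Big\{\mu:\ s^{N-d}p-\mu s^N=\sum_{|\alpha|=N-1}\ell^{2\alpha}\,x^TQ_\alpha x,\ \ Q_\alpha\succeq0\Big\}.
\end{equation}
Let $z_N^L(p)$ be the value of \eqref{opt.primal} with $\K^L_{2N}(V)$ in place of $\K^{SDP}_{2N}(V)$. Its dual asks that $s^{N-d}p-\mu s^N$ be a nonnegative combination of the products $\ell^{2\alpha}$, $|\alpha|=N$.

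\begin{proposition}
Each of the two programs has the same value as its dual, possibly $-\infty$. Both values are nondecreasing in $N$, and $z^L_N(p)\leq z_N(p)\leq p_{\min}$.
\end{proposition}
\begin{proof}
The average of $M_{2N}(x)$ over $\{s=1\}$ is strictly feasible, so strong duality holds. Multiplying a dual identity by $s=\sum_i\ell_i^2$ gives one at the next level. The inequalities follow from the inclusions of cones.
\end{proof}

\begin{definition}
Put $z_\infty(p)=\lim_Nz_N(p)$. The direction set $V$ is \emph{complete} if $z_\infty(p)=p_{\min}$ for every form $p$ of even degree.
\end{definition}

Equivalently, for every positive definite form $p$, some $s^rp$ is a sum of terms $\ell^{2\alpha}x^TQ_\alpha x$ with $Q_\alpha\succeq0$. In this form, completeness is visibly invariant under linear changes of variables.

\section{Limits of the Relaxations}\label{sec.limit}
\subsection{General directions}
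Let $A=\R[y_1,\ldots,y_m]/(\sum_iy_i-1)$, and let $B$ be the algebra of polynomials with $f(-x)=f(x)$, taken modulo $s-1$. The substitution $y_i=\ell_i^2$ makes $B$ an $A$-module. It is finitely generated, by the squarefree products of an even number of the $\ell_i$. On symmetric matrices over $A$, define the $A$-linear map
\[
\Phi:\Sym_n(A)\to B,\qquad\Phi(P)=x^TP(\ell_1^2,\ldots,\ell_m^2)\,x.
\]
Note that $\Phi(I)=1$. For $y\in\Delta$, put
\[
\mathcal N_y=\{H(y):H\in\ker\Phi\},\qquad\mathcal X_y=\{X\succeq0:\tr X=1,\ X\perp\mathcal N_y\}.
\]
If $s(x)=1$ and $y_i=\ell_i(x)^2$, then $xx^T\in\mathcal X_y$. The next theorem says that, in the limit, the relaxation optimizes over all the pairs $(y,X)$ with $X\in\mathcal X_y$. It is a localization statement in the spirit of the theory of pure states \cite{bss}, and we give a direct proof.

\begin{theorem}\label{thm.limit}
If $p$ is not in the image of $\Phi$, then $z_N(p)=-\infty$ for all $N$. If $p=\Phi(P)$, then
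\begin{equation}\label{equ.limit}
z_\infty(p)=\min\{\langle P(y),X\rangle:y\in\Delta,\ X\in\mathcal X_y\}.
\end{equation}
\end{theorem}
\begin{proof}
A feasible solution of \eqref{opt.dual} gives
\begin{equation}\label{equ.cert}
p-\mu=\Phi(Q),\qquad Q=\sum_\alpha y^\alpha Q_\alpha\succeq0\text{ on }\Delta.
\end{equation}
In particular, $p$ is in the image of $\Phi$, which proves the first claim. Now let $p=\Phi(P)$. The pairs $(y,X)$ in \eqref{equ.limit} form a nonempty compact set. Let $\zeta$ be the minimum. In \eqref{equ.cert} we have $P-\mu I-Q\in\ker\Phi$, so $\langle P(y),X\rangle-\mu=\langle Q(y),X\rangle\geq0$ for every such pair. Hence $z_\infty(p)\leq\zeta$.

Conversely, let $\mu<\zeta$ and $y\in\Delta$. Suppose that the affine space $P(y)-\mu I+\mathcal N_y$ contains no positive definite matrix. Separation gives a nonzero $X\succeq0$ with $X\perp\mathcal N_y$ and $\langle P(y)-\mu I,X\rangle\leq0$. After scaling $X$ to trace one, this contradicts $\mu<\zeta$. So there is $H\in\ker\Phi$ such that $P-\mu I+H$ is positive definite at $y$, and therefore near $y$.

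Cover $\Delta$ by finitely many such neighborhoods, with matrices $H_j\in\ker\Phi$, and take a subordinate continuous partition of unity $(h_j)$. Then
\[
Q=P-\mu I+\sum_jh_jH_j
\]
is positive definite on $\Delta$. It remains so when each $h_j$ is replaced by a close enough polynomial approximation. Since $\ker\Phi$ is an $A$-module, we then have $\Phi(Q)=p-\mu$. Homogenize $Q$ with $\sum_iy_i$. By Theorem~\ref{thm.polya}(b), for large $N$ we have $Q=\sum_{|\alpha|=N-1}y^\alpha Q_\alpha$ on $\Delta$, with $Q_\alpha\succ0$. The two sides of the identity in \eqref{opt.dual} are then forms of degree $2N$ that agree on the sphere, so they are equal. Hence $z_N(p)\geq\mu$.
\end{proof}

\subsection{Coordinate directions}
Here $V=(e_1,\ldots,e_n)$, and $x^2$ stands for $(x_1^2,\ldots,x_n^2)$.

\begin{corollary}\label{cor.coord}
If some monomial of $p$ has more than two odd exponents, then $z_N(p)=-\infty$ for all $N$. Otherwise, write $p=p_0(x^2)+\sum_{i<j}p_{ij}(x^2)x_ix_j$. Then
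\[
z_\infty(p)=\min\Big\{p_0(\diag X)+\sum_{i<j}p_{ij}(\diag X)X_{ij}:\ X\succeq0,\ \tr X=1\Big\}.
\]
\end{corollary}
\begin{proof}
The $A$-module $B$ is free, with the squarefree monomials of even degree as a basis. The image of $\Phi$ is spanned by $1$ and the $x_ix_j$, which gives the first claim. The kernel consists of the diagonal matrices $H$ with $\sum_iH_{ii}y_i=0$, and it contains $e_ie_i^T-y_iI$. Hence $\mathcal X_y=\{X\succeq0:\diag X=y\}$, and Theorem~\ref{thm.limit} applies.
\end{proof}

For $n\geq4$, the first case includes $x_1x_2x_3x_4$ and the bi-quadratic objective in \cite[Example~2]{kz}. For $n\leq3$ it cannot occur, and the limiting error is as follows.

\begin{corollary}\label{cor.three}
If $n=2$, then $z_\infty(p)=p_{\min}$. If $n=3$, then
\[
p_{\min}-z_\infty(p)\leq\tfrac18(p_{\max}-p_{\min}),
\]
with equality for $p=\big(3(x_1+x_2+x_3)^2-\|x\|^2\big)^2$.
\end{corollary}
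\begin{proof}
A $2\times2$ PSD matrix is a convex combination of rank-one PSD matrices with the same diagonal. This settles $n=2$.

For $n=3$, write $X=DYD$, where $D$ is the diagonal matrix with entries $\sqrt{X_{ii}}$ and $Y\succeq0$ has unit diagonal. For the four vectors $\sigma\in\{\pm1\}^3$ with $\sigma_1=1$, let
\[
\lambda_\sigma=\tfrac14\Big(1+\sum_{i<j}\sigma_i\sigma_jY_{ij}\Big)=\tfrac18(\sigma^TY\sigma-1)\geq-\tfrac18.
\]
Then $\sum_\sigma\lambda_\sigma=1$ and $\sum_\sigma\lambda_\sigma\sigma\sigma^T=Y$. So the objective in Corollary~\ref{cor.coord} equals $\sum_\sigma\lambda_\sigma p(D\sigma)$. The sum of any two of the $\lambda_\sigma$ has the form $\frac12(1\pm Y_{ij})\geq0$, so at most one is negative. The bound follows.

The given quartic has $p_{\min}=0$ and $p_{\max}=64$. Take $D=I/\sqrt3$ and $Y_{ij}=-1/2$ for $i\neq j$. For $\sigma=(1,1,1)$ we get $\lambda_\sigma=-1/8$ and $p(D\sigma)=64$, while $p(D\sigma)=0$ for the other three vectors. So $z_\infty(p)=-8$.
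\end{proof}

\section{Complete Direction Sets}\label{sec.complete}
Section~\ref{sec.limit} showed that the coordinate axes fail in two ways: the bounds can have the wrong limit, or be infinite. Both failures come from the points that the squares $\ell_i^2$ cannot tell apart, including infinitesimally close ones. We now describe these points.

\subsection{Twins and local algebras}
\begin{definition}
Let $a\neq0$ be a real or complex vector. Its \emph{support} is $\supp a=\{i:\ell_i(a)\neq0\}$, and $I(a)$ is the complement of the support. The vectors $a'$ with $\ell_i(a')^2=\ell_i(a)^2$ for all $i$ form a finite set $\{\pm a_1,\ldots,\pm a_q\}$. We call $a_1,\ldots,a_q$ the \emph{twins} of $a$. Put
\[
U(a)=\{\xi:\ell_i(\xi)=0\text{ for all }i\in\supp a\},\qquad
\mathcal R(a)=\R[U(a)]\,/\,(\ell_i^2:i\in I(a)).
\]
\end{definition}

Here $\R[U(a)]$ is the ring of polynomials on $U(a)$. For complex $a$, we use complex scalars. The twins of a real vector are real. The algebra $\mathcal R(a)$ is graded, and it is finite-dimensional because the $\ell_i$, $i\in I(a)$, span the linear forms on $U(a)$. The span $W$ of the twins satisfies $W\cap U(a)=\{0\}$, since every $\ell_i$ vanishes on $W$ or on $U(a)$. Consider the conditions:
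\begin{enumerate}[(C1)]
\item The twins $a_1,\ldots,a_q$ are linearly independent.
\item $\mathcal R(a)$ vanishes in degree $3$. If $q\geq2$, it also vanishes in degree $2$.
\end{enumerate}

For $y\in\C^m$ with $\sum_iy_i=1$, let $B_y$ be the quotient of $B\otimes\C$ by the relations $\ell_i^2=y_i$. For $y\in\Delta$, we use the same symbol for the quotient of $B$.

\begin{lemma}\label{lem.fiber}
If no vector $a$ satisfies $\ell_i(a)^2=y_i$ for all $i$, then $B_y=0$. If $a$ is such a vector, then
\[
B_y\to\mathcal R(a)^q,\qquad f\mapsto\big(f(a_1+\xi),\ldots,f(a_q+\xi)\big),
\]
is an isomorphism.
\end{lemma}
\begin{proof}
The quotient of the full polynomial ring by the $\ell_i^2-y_i$ is finite-dimensional. So it is the product of its local rings at the complex solutions $\pm a_j$, all of which are real if $y\in\Delta$. Consider $a_j$, and write $x=a_j+\xi$. For $i\in\supp a$, the factor $\ell_i(x)+\ell_i(a_j)$ is a unit in the local ring, and the relation becomes $\ell_i(\xi)=0$. For $i\in I(a)$, the relation is $\ell_i(\xi)^2=0$. Hence the local ring is $\mathcal R(a)$. Finally, $B_y$ is the subring fixed by $x\mapsto-x$, which exchanges the factors at $a_j$ and $-a_j$.
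\end{proof}

\begin{lemma}\label{lem.quadrics}
Let $y_i=\ell_i(a)^2$, and suppose that $a$ satisfies \emph{(C1)}. Then the quadratic forms map onto $B_y$ if and only if $a$ satisfies \emph{(C2)}.
\end{lemma}
\begin{proof}
The form $x^TGx$ has components $a_j^TGa_j+2a_j^TG\xi+\xi^TG\xi$. The twins, followed by a basis of $U(a)$, are linearly independent. So the constant and linear parts of all $q$ components, and their common quadratic part, can be prescribed freely. The image therefore consists of the tuples of elements of degree at most two that share their quadratic part. This is all of $\mathcal R(a)^q$ exactly under (C2).
\end{proof}

\begin{lemma}\label{lem.real}
If \emph{(C1)} and \emph{(C2)} hold for all nonzero real vectors, they hold for all nonzero complex vectors.
\end{lemma}
\begin{proof}
Let $L=\{(\ell_i(x))_i:x\in\C^n\}$, and let $a\in\C^n$ have support $J\neq\emptyset$. For $\sigma\in\{\pm1\}^J$, let $E_\sigma$ be the space of $x$ with $\supp x\subseteq J$ such that the vector with entries $\sigma_i\ell_i(x)$ on $J$, and zero elsewhere, lies in $L$. These spaces are defined over $\R$. Let $\Sigma=\{\sigma:a\in E_\sigma\}$. The twins correspond to the pairs $\pm\sigma$ in $\Sigma$, and (C1) says that representatives of these pairs are linearly independent. So (C1) and (C2) depend only on $J$ and $\Sigma$.

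Let $E=\bigcap_{\sigma\in\Sigma}E_\sigma$. The subspaces $E\cap E_\sigma$ for $\sigma\notin\Sigma$, and $E\cap\ker\ell_i$ for $i\in J$, are proper because they miss $a$. A real vector of $E$ outside all of them has the same $J$ and $\Sigma$ as $a$.
\end{proof}

\subsection{Convergence of the SDP relaxations}
\begin{theorem}\label{thm.criterion}
For a direction set $V$, the following are equivalent.
\begin{enumerate}[(a)]
\item $V$ is complete.
\item $z_\infty(g^2)\geq0$ for every quadratic form $g$.
\item Every nonzero $a\in\R^n$ satisfies \emph{(C1)} and \emph{(C2)}.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (a) implies (b).

Assume (b). By Theorem~\ref{thm.limit}, the image of $\Phi$ contains the squares of quadratic forms, and hence their pairwise products. The image is generated over $A$ by the quadratic forms, so it is a subalgebra and equals $B$. Fix a real $a$ with $s(a)=1$, and put $y_i=\ell_i(a)^2$. Then the quadratic forms map onto $B_y$.

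Suppose that (C1) fails, say $a_1=\sum_{j\geq2}\gamma_ja_j$. By Lemma~\ref{lem.fiber}, there is a quadratic form $g$ with $g(a_1)=1$ and $g(a_j)=0$ for $j\geq2$. For every $\delta>0$, (b) gives an identity \eqref{equ.cert} with $p=g^2$ and $-\delta<\mu\leq0$. The seminorm $x\mapsto(x^TQ(y)x)^{1/2}$ takes the value $\sqrt{1-\mu}\geq1$ at $a_1$, and $\sqrt{-\mu}<\sqrt\delta$ at the other twins. The triangle inequality gives $1\leq\sqrt\delta\sum_j|\gamma_j|$, which is false for small $\delta$. So (C1) holds, and (C2) follows from Lemma~\ref{lem.quadrics}. Both conditions are invariant under scaling of $a$, which proves (c).

Assume (c). By Lemmas~\ref{lem.fiber}--\ref{lem.real}, the quadratic forms map onto $B_y$ for every complex $y$ with $\sum_iy_i=1$. So the finitely generated $A$-module $B/\operatorname{im}\Phi$ has zero fiber at every maximal ideal. By Nakayama's lemma, $\Phi$ is onto.

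Fix $y\in\Delta$ and $X\in\mathcal X_y$. We first note that
\begin{equation}\label{equ.annih}
\langle G,X\rangle=0\quad\text{whenever }x^TGx=0\text{ in }B_y.
\end{equation}
Indeed, such a form lies in $\mathfrak m_yB$, where $\mathfrak m_y\subset A$ is the ideal of the point $y$. As $\Phi$ is onto, the form equals $\Phi(H)$ for some $H$ with $H(y)=0$. Then $G-H\in\ker\Phi$, so $G\in\mathcal N_y$.

Since $\tr X=1$, \eqref{equ.annih} shows that $B_y\neq0$. Hence $y_i=\ell_i(a)^2$ for a real $a$. Let $W$ be the span of its twins. If a linear form vanishes on $W+U(a)$, its square is zero in $B_y$. Since $X\succeq0$, the range of $X$ lies in $W+U(a)$. Likewise, $Xv_i=0$ for $i\in I(a)$. The forms $\ell_i$, $i\in I(a)$, vanish on $W$ and have no common nonzero zero in $U(a)$. So the range of $X$ lies in $W$, and $X=\sum_{j,k}\lambda_{jk}a_ja_k^T$.

Choose linear forms $\phi_j$ that vanish on $U(a)$ and satisfy $\phi_j(a_k)=\delta_{jk}$. For $j\neq k$, the product $\phi_j\phi_k$ is zero in $B_y$, so $\lambda_{jk}=0$ by \eqref{equ.annih}. Also $\lambda_{jj}\geq0$ and $\sum_j\lambda_{jj}=\tr X=1$. For any form $p=\Phi(P)$, we conclude that
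\[
\langle P(y),X\rangle=\sum_j\lambda_{jj}\,p(a_j)\geq p_{\min}.
\]
Theorem~\ref{thm.limit} now gives (a).
\end{proof}

Part (b) relates to the comparison in \cite{kz} between tensor relaxations and quadratic reformulations. The SDP relaxation of the reformulation with new variables $x_ix_j$ certifies $g^2\geq0$ directly. So the slice hierarchy either fails to match it on some square, at all levels and in the limit, or converges for every form.

\subsection{Convergence of the LP relaxations}
The set $V$ has the \emph{complement property} if, in every partition of $V$ into two parts, one part spans $\R^n$. Equivalently, no two nonzero vectors, real or complex, have disjoint supports. Balan, Casazza and Edidin \cite{bce} show that this is the condition for real phase retrieval, that is, for the numbers $|\ell_i(x)|$ to determine $\pm x$. It requires $m\geq2n-1$. It holds whenever $m\geq2n-1$ and every $n$ of the vectors are linearly independent.

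\begin{theorem}\label{thm.lp}\leavevmode
\begin{enumerate}[(a)]
\item If $V$ lacks the complement property, some quadratic form has $z^L_N(p)=-\infty$ for all $N$.
\item If $V$ has the complement property, then $p_{\min}-z_N^L(p)=O(1/N)$ for every form $p$ of even degree. The constant depends on $p$ and $V$.
\item For every $V$, some quadratic form has $p_{\min}-z_N^L(p)=\Omega(1/N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), let $b_1,b_2\neq0$ be real vectors with disjoint supports. Every polynomial in the $\ell_i^2$ takes equal values at $b_1+b_2$ and $b_1-b_2$. The dual program is infeasible for any quadratic form that separates these points.

For (b), let $a\neq0$. Two twins $a_1,a_2$ would give vectors $a_1\pm a_2$ with disjoint supports. A nonzero $\xi\in U(a)$ would have support disjoint from that of $a$. So $q=1$ and $U(a)=\{0\}$, and every $B_y$ has dimension at most one. By Nakayama's lemma, $A\to B$ is onto. Convergence alone now follows from Krivine's theorem \cite{krivine}. For the rate, we construct a preimage of $p$ that is at least $p_{\min}$ on all of $\Delta$.

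Choose $X\in\Sym_n(A)$ that maps to $xx^T$. Adding $\frac1n(1-\tr X)I$, we may assume that $\tr X=1$. Write $p(x)=\hat p(xx^T)$ for a polynomial $\hat p$, and put
\[
F=\hat p(3X^2-2X^3)+\Lambda\eta^2,\qquad\eta=\|X^2-X\|_F.
\]
The cubic $3X^2-2X^3$ is McWeeny's purification step \cite{mcweeny}. For any constant $\Lambda$, the polynomial $F\in A$ maps to $p$.

Fix $y\in\Delta$. Each eigenvalue of $X(y)$ is within $2\eta$ of $0$ or $1$. If $\eta<1/(4n)$, the trace condition forces exactly one of them to be near $1$. Let $w$ be its unit eigenvector. The function $3t^2-2t^3$ fixes $0$ and $1$ and has zero derivative at both. Hence $3X^2-2X^3=ww^T+O(\eta^2)$, and
\[
\hat p(3X^2-2X^3)\geq p(w)-C\eta^2\geq p_{\min}-C\eta^2,
\]
with $C$ independent of $y$. Where $\eta\geq1/(4n)$, the same lower bound holds with a larger $C$, by compactness of $\Delta$. Taking $\Lambda=C$ gives $F\geq p_{\min}$ on $\Delta$.

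Apply Theorem~\ref{thm.polya}(a) to the homogenization of $F-p_{\min}+\varepsilon$, and substitute $y_i=\ell_i^2$. This shows that $p_{\min}-\varepsilon$ is dual feasible at level $N$ for some $\varepsilon=O(1/N)$.

For (c), take orthonormal vectors $a,b$ with $\ell_i(a)\neq0$ for all $i$. Let $p=(b^Tx)^2$, so $p_{\min}=0$, and let $\gamma(t)=a\cos t+b\sin t$. For some $C$, all the functions $\log\ell_i(\gamma(t))^2+Ct^2$ are convex on a fixed interval around $0$. Suppose that $-\varepsilon$ is dual feasible at level $N$. Then $h(t)=\varepsilon+\sin^2t$ is a nonnegative combination of the $\ell(\gamma(t))^{2\alpha}$, $|\alpha|=N$. So $h(t)e^{CNt^2}$ is log-convex on that interval, and
\[
h(t)^2\leq h(0)\,h(2t)\,e^{2CNt^2}.
\]
With $t=N^{-1/2}$ and $N$ large, we get $\sin^4t\leq e^{2C}\varepsilon(\varepsilon+4t^2)$. This forces $\varepsilon=\Omega(1/N)$.
\end{proof}

\section{The Number of Directions}\label{sec.count}
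\subsection{The least size of a complete direction set}
By Theorem~\ref{thm.lp}, the LP relaxations need exactly $2n-1$ directions. Write
\[
u=2n-1-m
\]
for the number of directions saved relative to this. Conditions (C1) and (C2) are invariant under linear changes of variables, so we now drop the normalization of $s$.

\begin{lemma}\label{lem.zero}
For every direction set, there are a real $a\neq0$ and an integer $t\geq0$ with $|I(a)|=n-1+t$ and $\dim U(a)\geq u+t$.
\end{lemma}
\begin{proof}
Let $a$ be a nonzero common zero of $\ell_1,\ldots,\ell_{n-1}$, and put $t=|I(a)|-n+1$. The space $U(a)$ is defined by $m-|I(a)|=n-u-t$ equations.
\end{proof}

\begin{theorem}\label{thm.count}
Let $m\geq n\geq2$, and put
\[
m^*(n)=2n-1-\min\left\{\left\lfloor \frac n2\right\rfloor,\ \left\lfloor\frac{\sqrt{24n-23}-3}{2}\right\rfloor\right\}.
\]
\begin{enumerate}[(a)]
\item If $m<m^*(n)$, no set of $m$ directions is complete. For each such set, there is a quadratic form $g$ with $z_\infty(g^2)<0$.
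\item If $m\geq m^*(n)$, a generic set of $m$ directions is complete.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $m^*(n)\leq2n-1$. If $u\leq0$, generic directions have the complement property, and they are complete by Theorem~\ref{thm.lp}. So let $u\geq1$, and put $c=m-n=n-1-u$. Then $m\geq m^*(n)$ is equivalent to the two inequalities
\begin{equation}\label{equ.two}
m\leq3c+2\qquad\text{and}\qquad(u+1)(u+2)\leq6(n-1).
\end{equation}
The first one is another way to write $u\leq n/2$.

For (a), by Theorem~\ref{thm.criterion} it suffices to violate (C1) or (C2). Suppose that $m\geq3c+3$. Split the indices into three sets, each of size at least $c+1$. Each set contains the support of a nonzero vector, because at most $n-1$ indices lie outside it. Call these vectors $b_1,b_2,b_3$. The four vectors $b_1\pm b_2\pm b_3$ are distinct twins and lie in a three-dimensional space. So (C1) fails.

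Suppose instead that $(u+1)(u+2)>6(n-1)$. Take $a$ and $t$ from Lemma~\ref{lem.zero}, and let $u'=\dim U(a)$. Then
\[
(u'+1)(u'+2)\geq(u+1)(u+2)+t(2u+3+t)>6(n-1+t)=6|I(a)|.
\]
Hence $\binom{u'+2}3>u'|I(a)|$. The right side bounds the dimension of the space of cubics in the ideal that defines $\mathcal R(a)$. So (C2) fails.

For (b), assume \eqref{equ.two}. A generic direction set has the following properties.
\begin{enumerate}[(G1)]
\item Every $n$ of the $v_i$ are linearly independent. So every nonzero vector has support of size at least $c+1$.
\item If $w$ twins of a nonzero vector are linearly independent, then $wc\leq m-1$.
\item For each set $I$ of $n-1$ indices, the squares $\ell_i^2$, $i\in I$, generate all cubics on the space $U_I=\{\xi:\ell_j(\xi)=0\text{ for all }j\notin I\}$.
\end{enumerate}
Property (G1) is clear. For (G2), consider the $n$-dimensional subspace $L=\{(\ell_i(x))_i\}\subseteq\R^m$. Fix a support $J$ and $w$ linearly independent sign vectors on $J$; there are finitely many choices. Twins with these signs span a subspace of $L$ that is obtained from the span of the sign vectors by scaling coordinates. Such subspaces form a family of dimension at most $|J|-1\leq m-1$. In the Grassmannian, the spaces $L$ that contain a given $w$-dimensional subspace have codimension $wc$. So if $wc>m-1$, a generic $L$ contains no member of the family.

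For (G3), the space $U_I$ has dimension $u$, and the restrictions of the $\ell_i$, $i\in I$, are $n-1$ generic linear forms on it. The second inequality in \eqref{equ.two} says that $(n-1)u\geq\binom{u+2}3$. So Theorem~\ref{thm.ah} gives (G3). Its exceptional case $u=5$, $n=8$ is excluded by $u\leq n/2$.

By (G1) and $m\leq3c+2$,
\begin{equation}\label{equ.nothree}
\text{no three nonzero vectors have pairwise disjoint supports.}
\end{equation}

We verify (C2) at a real $a\neq0$. By (G1), $I(a)$ is contained in a set $I$ of $n-1$ indices. Restriction from $U_I$ to $U(a)$ kills the $\ell_i$ with $i\in I\setminus I(a)$. So (G3) shows that $\mathcal R(a)$ vanishes in degree $3$. If $q\geq2$, the vectors $a_1+a_2$ and $a_1-a_2$ have disjoint supports inside $\supp a$. Then \eqref{equ.nothree} forces $U(a)=\{0\}$, and $\mathcal R(a)=\R$.

It remains to verify (C1). Suppose that it fails, and take a minimal dependent set of twins. It has $w+1$ elements and spans a space $W$ of dimension $w$. Choose $w$ of the forms $\ell_i/\ell_i(a)$, $i\in\supp a$, as coordinates $t_1,\ldots,t_w$ on $W$. In these coordinates the twins are sign vectors, distinct up to sign. Hence $w+1\leq2^{w-1}$, and $w\geq3$.

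If $w=3$, all sign vectors occur, up to sign. For $i\in\supp a$, the form $\ell_i/\ell_i(a)=\sum_k\beta_kt_k$ then takes only the values $\pm1$ on $\{\pm1\}^3$. Its mean square and its maximum give $\sum_k\beta_k^2=1=\sum_k|\beta_k|$, so it equals some $\pm t_k$. Therefore the basis of $W$ dual to $t_1,t_2,t_3$ has pairwise disjoint supports. This contradicts \eqref{equ.nothree}.

If $w\geq4$, then (G2) gives $4c\leq m-1\leq3c+1$, so $c\leq1$. Also $4\leq w\leq n=m-c\leq2c+2$. Hence $c=1$, $w=n=4$ and $m=5$. The twins span $\R^4$, so $a$ has full support. By (G1), the unique linear relation $\sum_ih_i\ell_i=0$ has all $h_i\neq0$. The twins then correspond to the partitions of the five positive weights $|h_i\ell_i(a)|$ into two parts of equal sum. If one such partition has a part of size one, it is the only partition. Otherwise each has a part of size two. Any two of these pairs intersect, since the fifth weight is positive. An intersecting family of pairs from five points has at most four members. So there are fewer than $w+1=5$ twins, a contradiction.

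Thus (C1) and (C2) hold, and $V$ is complete by Theorem~\ref{thm.criterion}.
\end{proof}

\subsection{Comparison of the relaxations}
For $u=\lfloor n/2\rfloor$, the inequality $(u+1)(u+2)\leq6(n-1)$ holds exactly when $n\leq17$. So $m^*(n)=\lceil3n/2\rceil-1$ in that range, where dependent twins are the binding obstruction. From $n=18$ on, the binding obstruction is a cubic that the relaxation does not see at any level, and $m^*(n)=2n-\sqrt{6n}+O(1)$. Table~\ref{tab.count} lists some values.

\begin{table}[ht]
\centering
\caption{Least Number of Directions for Convergence on All Forms}\label{tab.count}
\begin{tabular}{lrrrrrrrrrr}
\toprule
$n$ & 2 & 3 & 4 & 5 & 6 & 10 & 17 & 18 & 100 & 1000\\
\midrule
SDP relaxations, $m^*(n)$ & 2 & 4 & 5 & 7 & 8 & 14 & 25 & 27 & 177 & 1924\\
LP relaxations, $2n-1$ & 3 & 5 & 7 & 9 & 11 & 19 & 33 & 35 & 199 & 1999\\
\bottomrule
\end{tabular}
\end{table}

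\begin{example}
Add the single direction $(1,\ldots,1)$ to the coordinate axes. The resulting set satisfies (G1). For $n\leq4$, the proof of Theorem~\ref{thm.count} needs nothing more. Indeed, (G2) served only to reduce $w\geq4$ to the case $(n,m)=(4,5)$. Property (G3) is trivial for $u=1$. For $n=4$ and $u=2$, it holds because the squares of three pairwise independent binary linear forms span all binary quadratics. So this set is complete for $n=3$ and $n=4$. In particular, the limit $-8$ in Corollary~\ref{cor.three} becomes $0$. For $n\geq5$, no single extra direction suffices.
\end{example}

One may hope to save many more directions by using larger slices. Fix $k\geq1$, and replace each $x^TQ_\alpha x$ in \eqref{opt.dual} by an SOS form of degree $2k$, with $|\alpha|=N-k$. On the tensor side, this asks that the principal slices of order $2k$ have PSD square flattenings.

\begin{proposition}\label{pro.blocks}
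Let $\kappa=2k(2k+1)$. If for every form the relaxation with blocks of degree $k$ is finite at some level, then
\[
m\geq2n-1-\max\big\{\kappa/2,\ \sqrt{\kappa(n-1)}\big\}.
\]
Consequently, for each fixed $k\geq1$, the least number of directions that gives convergence for all forms is $2n-\Theta(\sqrt n)$.
\end{proposition}
\begin{proof}
The hypothesis implies that the forms of degree $2k$ generate $B$ over $A$. By Lemma~\ref{lem.fiber}, $\mathcal R(a)$ vanishes in degree $2k+1$ for every real $a\neq0$. Suppose that $u\geq\kappa/2$, as otherwise there is nothing to prove. Take $a$ from Lemma~\ref{lem.zero}, and put $u'=\dim U(a)\geq u$. Counting dimensions gives
\[
\binom{u'+2k}{2k+1}\leq|I(a)|\binom{u'+2k-2}{2k-1}.
\]
Hence $u'^2\leq\kappa|I(a)|\leq\kappa(n-1+u'-u)$. The function $t^2-\kappa t$ increases on $[u,\infty)$, so $u^2\leq\kappa(n-1)$. For the last claim, the relaxation with blocks of degree $k$ is at least as strong as \eqref{opt.dual}, so $m^*(n)$ directions suffice.
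\end{proof}

\section{Conclusion}\label{sec.conclusion}
This paper determines what PSD principal slices can certify as the order of the tensor grows. Along the coordinate axes, as in \cite{kz}, the limit is given by Corollary~\ref{cor.coord}, and it is always correct only for binary forms. Finitely many further directions, chosen once and independently of the form and its degree, restore convergence while keeping all blocks of size $n\times n$. The least number of directions is $m^*(n)$, and generic directions attain it. The LP relaxations need $2n-1$ directions. Thus, for large $n$, semidefinite blocks save about $\sqrt{6n}$ directions, and no fixed block degree saves more than $O(\sqrt n)$.

Several questions remain. The rate $O(1/N)$ is proved here only under the complement property, and we have no rate for complete sets with fewer than $2n-1$ directions. It would also be useful to have explicit, well-conditioned complete sets of size $m^*(n)$. Finally, the exact count for blocks of degree $k\geq2$ appears to depend on the degrees in which squares of generic linear forms generate all forms, which Theorem~\ref{thm.ah} settles only for cubics.

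\begin{thebibliography}{99}

\bibitem{ah}
Ahmadi, A.~A. and Hall, G. (2019).
On the construction of converging hierarchies for polynomial optimization based on certificates of global positivity.
{\em Mathematics of Operations Research}, 44(4):1192--1207.

\bibitem{am}
Ahmadi, A.~A. and Majumdar, A. (2019).
DSOS and SDSOS optimization: more tractable alternatives to sum of squares and semidefinite optimization.
{\em SIAM Journal on Applied Algebra and Geometry}, 3(2):193--230.

\bibitem{alexhirsch}
Alexander, J. and Hirschowitz, A. (1995).
Polynomial interpolation in several variables.
{\em Journal of Algebraic Geometry}, 4(2):201--222.

\bibitem{bce}
Balan, R., Casazza, P., and Edidin, D. (2006).
On signal reconstruction without phase.
{\em Applied and Computational Harmonic Analysis}, 20(3):345--356.

\bibitem{bgh}
Blomenhofer, A.~T., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L.~F., and Vera, J. (2026).
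Optimal degree bounds for sum-of-squares representations.
arXiv:2610.24638.

\bibitem{bo}
Brambilla, M.~C. and Ottaviani, G. (2008).
On the Alexander--Hirschowitz theorem.
{\em Journal of Pure and Applied Algebra}, 212(5):1229--1251.

\bibitem{bss}
Burgdorf, S., Scheiderer, C., and Schweighofer, M. (2012).
Pure states, nonnegative polynomials and sums of squares.
{\em Commentarii Mathematici Helvetici}, 87(1):113--140.

\bibitem{dong}
Dong, H. (2013).
Symmetric tensor approximation hierarchies for the completely positive cone.
{\em SIAM Journal on Optimization}, 23(3):1850--1866.

\bibitem{fangfawzi}
Fang, K. and Fawzi, H. (2021).
The sum-of-squares hierarchy on the sphere and applications in quantum information theory.
{\em Mathematical Programming}, 190:331--360.

\bibitem{gks}
Gouveia, J., Kova\v{c}ec, A., and Saee, M. (2022).
On sums of squares of $k$-nomials.
{\em Journal of Pure and Applied Algebra}, 226(1):106820.

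\bibitem{krivine}
Krivine, J.-L. (1964).
Anneaux pr\'eordonn\'es.
{\em Journal d'Analyse Math\'ematique}, 12:307--326.

\bibitem{kz}
Kuang, X. and Zuluaga, L.~F. (2016).
Completely positive and completely positive semidefinite tensor relaxations for polynomial optimization.
arXiv preprint, April 2016.

\bibitem{lasserre}
Lasserre, J.~B. (2001).
Global optimization with polynomials and the problem of moments.
{\em SIAM Journal on Optimization}, 11(3):796--817.

\bibitem{mai}
Mai, N.~H.~A., Magron, V., Lasserre, J.~B., and Toh, K.-C. (2022).
Tractable hierarchies of convex relaxations for polynomial optimization on the nonnegative orthant.
arXiv:2209.06175.

\bibitem{mcweeny}
McWeeny, R. (1960).
Some recent advances in density matrix theory.
{\em Reviews of Modern Physics}, 32(2):335--369.

\bibitem{parrilo}
Parrilo, P.~A. (2000).
{\em Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization}.
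PhD thesis, California Institute of Technology.

\bibitem{pvz}
Pe\~na, J., Vera, J., and Zuluaga, L.~F. (2007).
Computing the stability number of a graph via linear and semidefinite programming.
{\em SIAM Journal on Optimization}, 18(1):87--105.

\bibitem{powersreznick}
Powers, V. and Reznick, B. (2001).
A new bound for P\'olya's theorem with applications to polynomials positive on polyhedra.
{\em Journal of Pure and Applied Algebra}, 164:221--229.

\bibitem{reznick}
Reznick, B. (1995).
Uniform denominators in Hilbert's seventeenth problem.
{\em Mathematische Zeitschrift}, 220:75--97.

\bibitem{schererhol}
Scherer, C.~W. and Hol, C.~W.~J. (2006).
Matrix sum-of-squares relaxations for robust semi-definite programs.
{\em Mathematical Programming}, 107:189--211.

\end{thebibliography}
\end{document}
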